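\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Bp}{\mathbb{B}_+}

\title{Aumann Plausibility Beyond Prior-by-Prior Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lim} shows that, when all priors share a predictive distribution, the
posterior sets obtained by prior-by-prior updating average back to the prior set
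only if that set is partially identified. We ask whether discarding posteriors
can overturn this conclusion. We allow any rule that keeps a subset of the
Bayesian posteriors given the observed event, and we require the averaging
property for every finite, possibly randomized, coarsening of the data. The
parameter space is compact and identified sets are not singletons. For
exponential families and for countable reduced-form spaces, partial
identification remains necessary if and only if no two sampling distributions
have mutually bounded likelihood ratios. It is thus necessary in Gaussian models,
however noisy, but not in binomial models with interior success probabilities,
however large the sample. We also bound the distance from a prior set that admits
such a rule to its partially identified supersets. With $k$ equally likely
identified sets and all experiments with likelihood ratios at most $\kappa$, the
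largest distance lies between $1-k^{-1/\kappa}$ and $1-0.88\,k^{-1/\kappa}$. With
an atomless reduced-form prior and all experiments whose posteriors stay above
$\eta$ times that prior, it is exactly $\eta$.
\end{abstract}

\section{Introduction}

A Bayesian expects her posterior to equal her prior. A decision maker (DM) with a
set of priors can ask for the same property, namely that her posterior sets
average back to her prior set. \citet{Lim} calls this \emph{Aumann plausibility}
and proves that, if the priors share a predictive distribution, it holds exactly
when the prior set is \emph{partially identified}. Such a set fixes the
distribution of the reduced-form parameter and restricts beliefs separately
within each identified set. Restrictions that tie identified sets together, such
as a shared budget for misspecification, are excluded. Lim concludes that
conditional $\Gamma$-minimax should be reserved for partially identified prior
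sets.

This argument takes prior-by-prior updating as given. Yet that rule fails only by
making the average posterior set too large, so a DM who values her restrictions
might keep her prior set and discard some posteriors instead. This paper studies
how far Lim's theorem extends to such a DM. An updating rule may retain any
subset of the Bayesian posteriors given the observed event. We call the rule
plausible if its posterior sets average to the prior set over every finite
partition of the data, where the data include an independent randomization
device.

We first show that there is only one candidate, up to closed convex hulls. A
plausible rule must evaluate each loss function under the posterior of the prior
that was least favorable for that loss ex ante (Proposition~\ref{prop:unique}).
The question is whether these evaluations are the worst cases of a single set of
posteriors.

Our main result answers it for exponential families and for countable
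reduced-form spaces (Theorem~\ref{thm:main}). With a compact parameter space and
nonsingleton identified sets, every prior set that admits a plausible rule is
partially identified if and only if no two sampling distributions are bounded by
multiples of one another. In Gaussian and Poisson models, Lim's restriction
therefore binds for all of the rules we consider. In binomial and multinomial
models with positive cell probabilities, it is a consequence of prior-by-prior
updating. The dividing line is set by the tails of the likelihood ratio, and it
does not move with the sample size.

We then measure the size of the exceptions by the increase in worst-case expected
loss that is forced by passing to a partially identified superset
(Theorem~\ref{thm:sharp}). Consider $k$ equally likely identified sets, and
require a plausible rule for every experiment with likelihood ratios at most
$\kappa$. Lim's conclusion then holds approximately if and only if $\kappa$ is
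large relative to $\log k$. Next, consider an atomless reduced-form prior, and
require a plausible rule for every experiment whose posteriors stay above $\eta$
times that prior. The largest increase is then exactly $\eta$, and it is attained
by a prior set built from a Poisson process.

\subsection{Related Literature}

The closest work is \citet{Lim}, which builds on the robust Bayesian analysis of
set-identified models in \citet{GK}. We use Lim's notions of consistency and
partial identification, and we borrow the final step of the proof of Lim's
Theorem~1 (Lemma~\ref{lem:glue} below). The earlier steps combine posteriors of
arbitrary priors across data realizations. That is not possible once posteriors
may be discarded, and we use an argument about Minkowski summands instead
\citep[see][Section 3.2, for background]{Schneider}.

Prior-by-prior updating is axiomatized by \citet{Pires}, and \citet{ES} relate it
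to dynamic consistency. \citet{GS} and \citet{Kovach} study rules that discard
priors according to the probability they give to the observed event. In our
setting all priors agree on that probability. \citet{HK} obtain dynamic
consistency by retaining a subset of priors that depends on the decision problem,
and \citet{LP} update the least favorable prior of a given minimax problem. Least
favorable priors also appear in our rule, but we require one posterior set to
serve all decision problems.

Two of our tools have precedents elsewhere. The idea behind
Proposition~\ref{prop:unique}, that an additive allocation dominated by a
sublinear functional must be its derivative, is used by \citet{Kalkbrener} to
characterize capital allocation. Our second construction uses an expected maximum
as a support function, as in \citet{Molchanov08}, and takes that maximum over a
scale-invariant Poisson process \citep[see][]{Arratia}.

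Section~\ref{sec:example} works through an example, and Section~\ref{sec:model}
sets out the model. Section~\ref{sec:results} states the main results,
Section~\ref{sec:discussion} discusses their scope, and
Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Motivating Example}\label{sec:example}

Let $\theta=(\phi,s)\in\{1,2\}\times\{-1,1\}$. The data depend only on $\phi$,
whose two values are equally likely under every prior. A prior is then a point
$x\in[-1,1]^2$ with $x_\phi=\E[s\mid\phi]$, and a prior set is partially
identified exactly when it is a product of two intervals. Suppose instead that
the DM's prior set is the disk $x_1^2+x_2^2\le1$, a $\chi^2$-neighborhood of the
uniform prior.

Up to a function of $\phi$, every loss has the form $a_\phi s$ with $a\in\R^2$.
For $a\ne0$, its least favorable prior is $x=a/\|a\|_2$ and its worst-case
expectation is $\|a\|_2/2$. Suppose the data move the probability of $\phi=1$ to
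$q$. Under prior-by-prior updating, the worst case becomes
$\|(qa_1,(1-q)a_2)\|_2$. At $a=(1,1)$, this exceeds the ex ante value whenever
$q\neq1/2$, so Aumann plausibility fails.

Now let the DM update only the least favorable prior for each loss. Her
evaluation is
\[
 g_q(a)=\frac{qa_1^2+(1-q)a_2^2}{\|a\|_2}.
\]
Since $g_q$ is affine in $q$, its expectation is the ex ante value $g_{1/2}$. By
the Cauchy--Schwarz inequality, it never exceeds the prior-by-prior worst case.
It is therefore the worst case over a subset of the Bayesian posteriors if and
only if it is convex in $a$. Writing $\tilde g(t)=g_q(\cos t,\sin t)$, convexity
means that
\[
 \tilde g(t)+\tilde g''(t)=\tfrac12-3\left(q-\tfrac12\right)\cos 2t\ge0
 \qquad\text{for all }t,
\]
which holds exactly when $1/3\le q\le2/3$.

If the DM observes a symmetric binary signal with accuracy $p\in(1/2,2/3]$, then
$q$ stays in this range for the signal and all of its garblings. She can keep her
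disk and satisfy Aumann plausibility. If $p>2/3$, this rule breaks down, and
Proposition~\ref{prop:unique} shows that no other rule works. It also breaks down
for any informative Gaussian signal, since some realizations move $q$ out of the
range. For a binary signal with $p<1$, a different shape can replace the disk.
For a Gaussian signal, Theorem~\ref{thm:main} shows that only products of
intervals work.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

Let $\Theta\subset\R^d$ be compact, and let $\varphi$ be a continuous map from
$\Theta$ onto a metric space $\Phi$ of reduced-form parameters. We assume that
each identified set $IS(\phi)=\varphi^{-1}(\phi)$ has at least two
points.\footnote{This assumption is used only in the constructions.} Functions
and subsets of $\Phi$ are also viewed as functions and subsets of $\Theta$,
through $\varphi$. We write $\pi(f)=\int f\,d\pi$, and $v\pi$ for the measure
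with density $v$ with respect to $\pi$.

A \emph{prior set} is a nonempty, convex, weakly closed set
$\Pi_0\subseteq\Delta(\Theta)$. For bounded Borel $f:\Theta\to\R$, let
\[
 h(f)=\sup_{\pi\in\Pi_0}\pi(f).
\]
A prior that attains the supremum is \emph{least favorable} for $f$. If every
$\pi\in\Pi_0$ has the same marginal $\rho_0$ on $\Phi$, we call $\rho_0$ the
\emph{reduced-form prior} of $\Pi_0$. In that case, for bounded Borel $v,v'$ on
$\Phi$,
\begin{equation}\label{eq:lip}
 |h(vf)-h(v'f)|\le\|f\|_\infty\,\rho_0(|v-v'|).
\end{equation}

An \emph{experiment} is a Markov kernel $\ell$ from $\Phi$ to a standard Borel
space $Y$. It \emph{identifies} $\phi$ if $\phi\mapsto\ell(\cdot\mid\phi)$ is
injective. We append an independent uniform random variable to the data. An
\emph{event} is thus a Borel set $A\subseteq Y\times[0,1]$, and its likelihood is
\[
 w_A(\phi)=\big(\ell(\cdot\mid\phi)\otimes\mathrm{Leb}\big)(A).
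\]
A subset of $Y$ is identified with its product with $[0,1]$. The pair
$(\Pi_0,\ell)$ is \emph{consistent} if, for every event $A$, the number
$\mu(A)=\pi(w_A)$ is the same for all $\pi\in\Pi_0$. This is automatic when
$\Pi_0$ has a reduced-form prior.

\subsection{Updating Rules}

\begin{definition}[Plausible Updating]\label{def:rule}
Suppose $(\Pi_0,\ell)$ is consistent. An updating rule assigns to each event $A$
with $\mu(A)>0$ a nonempty set
\[
 \Pi_A\subseteq\{w_A\pi/\mu(A):\pi\in\Pi_0\}.
\]
The rule is plausible if every finite partition $\{A_j\}$ of $Y\times[0,1]$ into
events satisfies
\[
 \sum_{j:\,\mu(A_j)>0}\mu(A_j)\,\Pi_{A_j}=\Pi_0,
\]
where the sum is a Minkowski sum. We say that $\Pi_0$ is plausibly updatable
under $\ell$ if the pair is consistent and a plausible rule exists.
\end{definition}

The rule may be tailored to $\Pi_0$ and $\ell$, and it may treat two events with
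the same likelihood differently. It may not depend on the loss function, or on
how the outcomes that did not occur were partitioned.

\begin{remark}[Coarsenings]
For prior-by-prior updating, quantifying over partitions adds nothing to Lim's
definition, because partially identified sets satisfy Definition~\ref{def:rule}
(see below). For general rules, a single partition would ask too little. With
finite $Y$, take any consistent prior set, declare the average of its posterior
sets to be the new prior set, and retain the old posteriors. The averaging
identity for the partition into points of $Y$ then holds by construction.
\end{remark}

\subsection{Partial Identification}

Following \citet{Lim}, $\Pi_0$ is \emph{partially identified} if there are
$\rho_0\in\Delta(\Phi)$ and a measurable correspondence
$\phi\mapsto\Pi_\phi\subseteq\Delta(IS(\phi))$ with closed convex values such
that $\Pi_0$ consists of the measures $\int\pi_\phi\,\rho_0(d\phi)$, where
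$\pi_\phi\in\Pi_\phi$ is a measurable selection ($\rho_0$-almost surely). For
such a set, prior-by-prior updating is plausible under every experiment. Indeed,
if $\pi^j\in\Pi_0$, then $\sum_jw_{A_j}\pi^j$ has conditional distributions
$\sum_jw_{A_j}(\phi)\pi^j_\phi\in\Pi_\phi$, and taking all $\pi^j$ equal gives
the reverse inclusion.

We use the following known criterion. Necessity is immediate. Sufficiency is the
last part of the proof of Theorem~1 in \citet{Lim}, which rests on the
representation of closed decomposable families by measurable selections
\citep[Theorem 2.1.10]{Molchanov17}.

\begin{lemma}[\citealp{Lim}]\label{lem:glue}
A prior set with a reduced-form prior is partially identified if and only if it
contains $\1_B\pi+\1_{B^c}\pi'$ for all of its members $\pi,\pi'$ and all Borel
$B\subseteq\Phi$.
\end{lemma}

\begin{definition}[Gap]
The gap of a prior set with a reduced-form prior is
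\[
 D(\Pi_0)=\sup\Big\{\sum_jh(\1_{B_j}f)-h(f)\Big\},
\]
where the supremum is over continuous $f:\Theta\to[0,1]$ and finite Borel
partitions $\{B_j\}$ of $\Phi$.
\end{definition}

Since $\sum_jh(\1_{B_j}f)\le\sum_j\rho_0(B_j)=1$, the gap lies in $[0,1]$. By
Lemma~\ref{lem:glue} and the separation theorem, it is zero exactly when $\Pi_0$
is partially identified. Any partially identified superset of $\Pi_0$ gives $f$ a
worst-case expectation of at least $\sum_jh(\1_{B_j}f)$. The gap thus measures
the conservatism that a DM must accept if she adopts a partially identified set
without giving up any of her priors.

\section{Theoretical Results}\label{sec:results}

\subsection{Uniqueness of Plausible Updating}

Given an updating rule, let $\Lambda_A(f)=\mu(A)\sup_{\pi\in\Pi_A}\pi(f)$, with
$\Lambda_A=0$ if $\mu(A)=0$.

\begin{proposition}\label{prop:unique}
Suppose an updating rule for $(\Pi_0,\ell)$ is plausible. Let $A$ be an event and
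let $f$ be bounded and Borel.
\begin{enumerate}
\item The function $t\mapsto h(e^{tw_A}f)$ is continuously differentiable on
$\R$, with derivative $\Lambda_A(e^{tw_A}f)$.
\item If $\pi$ is least favorable for $f$, then $\Lambda_A(f)=\pi(w_Af)$. In
particular, at most one plausible rule has closed convex values.
\item Suppose $\ell$ identifies $\phi$. If all priors in $\Pi_0$ agree on the
expectation of $f$, then they agree on that of $vf$ for every bounded Borel $v$
on $\Phi$. In particular, $\Pi_0$ has a reduced-form prior.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:unique}.
\end{proof}

Integrating the first part gives, for $t\ge0$,
\begin{equation}\label{eq:flow}
 h(f)-h(e^{-tw_A}f)=\int_0^t\Lambda_A(e^{-sw_A}f)\,ds.
\end{equation}
The right side is convex in $f$. Geometrically, the reweighted set
$e^{-tw_A}\Pi_0$ is a Minkowski summand of $\Pi_0$. Because $t$ may be
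arbitrarily large, this restriction is just as strong for rare events as for
likely ones.

\subsection{Main Characterization}

Call $\phi$ and $\phi'$ \emph{comparable} if there is $\kappa<\infty$ such that
$\ell(\cdot\mid\phi)\le\kappa\,\ell(\cdot\mid\phi')$ and
$\ell(\cdot\mid\phi')\le\kappa\,\ell(\cdot\mid\phi)$. Call $\ell$ an
\emph{exponential family} if
\[
 \ell(dy\mid\phi)=\exp\{b(\phi)\cdot T(y)-\psi(\phi)\}\,\nu(dy)
\]
for a $\sigma$-finite measure $\nu$ and Borel maps $b:\Phi\to\R^n$,
$T:Y\to\R^n$, and $\psi:\Phi\to\R$. Curved families are allowed.

\begin{theorem}\label{thm:main}
Suppose $\ell$ is an exponential family or $\Phi$ is countable. The following are
equivalent:
\begin{enumerate}
\item Every prior set that is plausibly updatable under $\ell$ is partially
identified.
\item No two distinct points of $\Phi$ are comparable.
\end{enumerate}
The implication $1\Rightarrow2$ holds for every experiment.
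\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The log likelihood ratio of two distinct nondegenerate Gaussian distributions is
a nonconstant polynomial. The second condition therefore holds in Gaussian
models, whether or not the covariance is known. It also holds for Poisson
samples. It fails whenever $Y$ is finite and two points of $\Phi$ give every
outcome positive probability.

To prove $2\Rightarrow1$, we choose increasingly extreme events and values of $t$
in \eqref{eq:flow}, so that $e^{-tw_A}$ converges to the indicator of a set $B$.
If $\1_B\Pi_0$ is a summand of $\Pi_0$, then beliefs on $B$ and on $B^c$ can be
chosen independently. We show that this yields all Borel sets. The converse uses
the construction in the next subsection.

\begin{remark}[Randomization]\label{rem:random}
Suppose $\Pi_0$ has a reduced-form prior and the sampling distributions have
densities with respect to an atomless $\sigma$-finite measure. Then
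$2\Rightarrow1$ requires plausibility only for partitions of $Y$ itself (see
Appendix~\ref{pf:unique}). For such prior sets, the Gaussian result does not
depend on the randomization device.
\end{remark}

\subsection{Constructions and Sharp Bounds}

Our examples contaminate a benchmark prior at a rate $\epsilon(\phi)$ that Nature
chooses subject to a budget shared across identified sets. Let $\theta_0(\phi)$
be the lexicographically smallest point of $IS(\phi)$. For continuous $f$, the
gain to Nature from contaminating at $\phi$ is
\[
 a_f(\phi)=\max_{\theta\in IS(\phi)}f(\theta)-f(\theta_0(\phi))\ge0.
\]
Let $\Bp$ be the cone of bounded nonnegative Borel functions on $\Phi$, and fix
$\rho_0\in\Delta(\Phi)$. A \emph{budget} is a monotone sublinear function
$N:\Bp\to[0,\infty)$ with $N(a)\le\rho_0(a)$. It defines the set
\[
 \Pi^N=\big\{\pi\in\Delta(\Theta):\pi(f)\le\rho_0(f\circ\theta_0)+N(a_f)
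 \text{ for all continuous }f\big\}.
\]
One should think of $N(a)$ as the largest value of $\rho_0(\epsilon a)$ over the
permitted functions $\epsilon$. The budget $N=\rho_0$ gives full ambiguity.

\begin{lemma}\label{lem:budget}
Let $N$ be a budget and let $\C\subseteq\Bp$ be a convex cone containing $1$.
Suppose $(N_w)_{w\in\C}$ are monotone sublinear functions on $\Bp$ such that
\[
 N_{w+w'}=N_w+N_{w'},\qquad N_1=N,\qquad N_w(a)\le N(wa).
\]
Then $\Pi^N$ is a prior set with reduced-form prior $\rho_0$, and it is plausibly
updatable under every experiment whose likelihoods $w_A$ all lie in $\C$.
Moreover, $D(\Pi^N)\ge\sum_jN(\1_{B_j})-N(1)$ for every finite Borel partition
$\{B_j\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:budget}.
\end{proof}

\begin{lemma}\label{lem:two}
The hypotheses of Lemma~\ref{lem:budget} can be met in each of the following
cases.
\begin{enumerate}
\item (Power budget.) Let $\kappa>1$ and $r=\kappa/(\kappa-1)$. Let
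$(\phi_1,\dots,\phi_m)$ be a random vector whose marginal laws average to
$\rho_0$. Take
\[
 N(a)=\frac1m\,\E\Big[\Big(\sum_ia(\phi_i)^r\Big)^{1/r}\Big],\quad
 \C=\{w\in\Bp:\max_iw(\phi_i)\le\kappa\min_iw(\phi_i)\text{ a.s.}\}.
\]
\item (Poisson budget.) Let $\eta\in(0,1)$ and $\gamma=\eta/(1-\eta)$. Let $M(a)$
be the supremum of $s\,a(\phi)$ over the points $(\phi,s)$ of a Poisson process
on $\Phi\times(0,1]$ with intensity $\gamma\,\rho_0(d\phi)\,ds/s$. Take
\[
 N(a)=\frac1\gamma\,\E[M(a)],\qquad
 \C=\{w\in\Bp:w\ge\eta\,\rho_0(w),\ \rho_0\text{-a.s.}\}.
\]
This budget satisfies $N(\1_B)=\rho_0(B)/(1+\gamma\rho_0(B))$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:two}.
\end{proof}

If $\phi_1,\dots,\phi_m$ list the points of a finite $\Phi$, the power budget is
the constraint $\sum_\phi\epsilon(\phi)^\kappa\le1$. A budget with exponent
$\kappa$ thus accommodates likelihood ratios up to $\kappa$.

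These constructions are optimal, or nearly so. For $\kappa>1$, let
$\mathcal L_\kappa$ be the class of experiments with
$\ell(\cdot\mid\phi)\le\kappa\,\ell(\cdot\mid\phi')$ for all $\phi,\phi'$. For
$\eta\in(0,1)$, let $\mathcal F_\eta$ be the class with
\[
 \ell(\cdot\mid\phi)\ge\eta\int\ell(\cdot\mid\phi')\,\rho_0(d\phi')
 \qquad\text{for }\rho_0\text{-almost every }\phi,
\]
so that reduced-form posteriors stay above $\eta\rho_0$. Given a class
$\mathcal L$, let $\overline D(\rho_0,\mathcal L)$ be the supremum of $D(\Pi_0)$
over prior sets with reduced-form prior $\rho_0$ that are plausibly updatable
under every experiment in $\mathcal L$.

\begin{theorem}\label{thm:sharp}
Let $\kappa>1$ and $\eta\in(0,1)$.
\begin{enumerate}
\item If $\Phi$ has $k\ge2$ points and $\rho_0$ is uniform, then
\[
 1-k^{-1/\kappa}\ \le\ \overline D(\rho_0,\mathcal L_\kappa)\ \le\
 1-\prod_{j=1}^{k-1}\frac{j\kappa}{j\kappa+1}\ \le\ 1-0.88\,k^{-1/\kappa}.
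\]
The upper bounds hold for every $\rho_0$. For $k=2$ and uniform $\rho_0$, the
value is exactly $1/(\kappa+1)$.
\item If $\rho_0$ is atomless, then $\overline D(\rho_0,\mathcal L_\kappa)=1$.
\item If $\rho_0$ is atomless, then $\overline D(\rho_0,\mathcal F_\eta)=\eta$,
and the Poisson budget attains this value.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:sharp}.
\end{proof}

The product in the first part is at least $\exp\{-(1+\log k)/\kappa\}$. Hence, if
$\kappa\to\infty$ and $(\log k)/\kappa\to c\in[0,\infty]$, the largest gap
converges to $1-e^{-c}$. The second part applies to a binomial sample of any size
with $\Phi=[\delta,1-\delta]$ and $0<\delta<1/2$. There the gap can be
arbitrarily close to one, while in the Gaussian approximation to the same model
it must be zero.\footnote{The gap measures distance to partially identified
\emph{supersets}. The sets used for the second part permit heavy contamination on
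any small part of $\Phi$, but little contamination overall.}

\section{Discussion}\label{sec:discussion}

\subsection{Moment Restrictions}

Lim's leading example of a prior set that is not partially identified imposes a
moment equality on full ambiguity. No change of updating rule helps with such
sets, even when likelihood ratios are close to one.

\begin{proposition}\label{prop:moment}
Suppose $\ell$ identifies $\phi$ and $\Pi_0$ is plausibly updatable under $\ell$.
Then $\Pi_0$ is partially identified in each of the following cases:
\begin{enumerate}
\item $\Pi_0=\{\pi\in\Pi:\pi(g_i)=c_i\text{ for all }i\in I\}$, where $\Pi$ is
partially identified and the $g_i$ are bounded and Borel.
\item $\Pi_0$ is the convex hull of finitely many priors.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:moment}.
\end{proof}

The second case covers any finite collection of moment inequalities when $\Theta$
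is finite. In particular, no polygon other than a product of intervals can
replace the disk in Section~\ref{sec:example}.

\subsection{Implications for Conditional $\Gamma$-Minimax}

Suppose the DM observes a cell of the finite partition $\{A_j\}$ and then chooses
from a finite set of actions to minimize her worst-case loss over $\Pi_{A_j}$.
Her expected conditional loss is $\sum_j\min_a\Lambda_{A_j}(L(\cdot,a))$. Under a
plausible rule, $\Lambda_A$ is additive in $A$. Refining the partition therefore
never raises this loss, and a fixed action is valued exactly as under $\Pi_0$.
These are two of the properties that recommend partially identified ambiguity in
\citet{Lim}. Our constructions obtain them for other prior sets. The cost is that
some Bayesian posteriors are discarded, so the conditional criterion can no
longer be defended as a more conservative version of the ex ante one.

\subsection{Other Experiments}

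The restriction on the model in Theorem~\ref{thm:main} cannot simply be dropped.

\begin{example}
Let $\Phi$ be the circle $\R/\mathbb Z$, let $\Theta=\Phi\times\{0,1\}$ be
embedded in $\R^3$, and let $\rho_0$ be uniform. The DM observes $\phi+Z$ modulo
one, where $Z$ has density $1/(2\sqrt z)$ on $(0,1)$. Distinct values of $\phi$
give densities that are unbounded at different points, so no two are comparable.
The predictive distribution is uniform and every sampling density is at least
$1/2$, so $\ell\in\mathcal F_{1/2}$. By Theorem~\ref{thm:sharp}, a prior set with
gap $1/2$ is plausibly updatable under $\ell$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Once the DM may discard posteriors, whether plausibility forces partial
identification depends on the experiment. For exponential families and countable
reduced-form spaces, it does so exactly when no two sampling distributions are
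comparable. When likelihood ratios are bounded, or posteriors have a floor,
shared contamination budgets give exceptions that are optimal or nearly so in the
settings of Theorem~\ref{thm:sharp}. We have not characterized the experiments
outside the scope of Theorem~\ref{thm:main}, nor found the exact value of
$\overline D(\rho_0,\mathcal L_\kappa)$ for finite $k\ge3$.

\appendix
\numberwithin{lemma}{section}

\section{Omitted Proofs}

We use the following consequence of the Lusin--Souslin theorem
\citep[Theorem 15.1]{Kechris}: an injective Borel map from $\Phi$ to a Polish
space generates the Borel $\sigma$-algebra of $\Phi$.

\subsection{Proof of Proposition~\ref{prop:unique}}\label{pf:unique}

Each $\Lambda_A$ is monotone, sublinear, and Lipschitz in the supremum norm.
Since only Bayesian posteriors are retained, $\Lambda_A(f)\le h(w_Af)$.
Plausibility gives $\sum_j\Lambda_{A_j}=h$ for every finite partition. Merging
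two cells of a partition then shows that $\Lambda_A$ is finitely additive in $A$.

\emph{Part 1.} Write $w=w_A$ and fix $n\ge2$. Partition $A$ into events
$A_1,\dots,A_n$, each with likelihood $w/n$. To do so, cut each section
$A_y\subseteq[0,1]$ into $n$ consecutive pieces of equal Lebesgue measure, using
the Borel function $(y,u)\mapsto\mathrm{Leb}(A_y\cap[0,u])$. For each $j$,
\[
 h(f)-\Lambda_{A_j}(f)=\Lambda_{A_j^c}(f)\le h(f-w_{A_j}f).
\]
Averaging over $j$ gives
\begin{equation}\label{eq:left}
 h(f)-\tfrac1n\Lambda_A(f)\le h\big(f-\tfrac1nwf\big).
\end{equation}
Apply \eqref{eq:left} to $A^c$, substitute $\Lambda_{A^c}=h-\Lambda_A$, and
multiply by $n/(n-1)$. This gives
\[
 h(f)+\tfrac1{n-1}\Lambda_A(f)\le h\big(f+\tfrac1{n-1}wf\big).
\]
Letting $n\to\infty$, we find that $\Lambda_A(f)$ lies between the left and right
derivatives at zero of the convex function $s\mapsto h(f+swf)$.

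Let $F(t)=h(e^{tw}f)$. Since $h$ is Lipschitz,
$F(t+s)=h(e^{tw}f+swe^{tw}f)+O(s^2)$. The preceding conclusion, applied to
$e^{tw}f$, shows that $F'(t)=\Lambda_A(e^{tw}f)$ wherever $F$ is differentiable.
As $F$ is locally Lipschitz, it is an indefinite integral of the continuous
function $t\mapsto\Lambda_A(e^{tw}f)$. This proves the claim.

\emph{Part 2.} If $\pi$ is least favorable for $f$, then
$F(t)-\pi(e^{tw}f)$ is nonnegative and vanishes at $t=0$. Its derivative there is
zero, so $\Lambda_A(f)=\pi(wf)$. Every continuous $f$ has a least favorable prior
because $\Pi_0$ is compact. The support function of $\Pi_A$ on $C(\Theta)$ is
therefore determined by $(\Pi_0,\ell)$.

\emph{Part 3.} Let $\mathcal U$ be the space of bounded Borel functions whose
expectation is constant on $\Pi_0$. It is closed under bounded pointwise limits.
Every prior is least favorable for $f\in\mathcal U$, so Part 2 gives
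$w_Af\in\mathcal U$. By induction, $vf\in\mathcal U$ whenever $v$ is a finite
product of likelihoods. Since $\ell$ identifies $\phi$ and $Y$ is standard Borel,
countably many likelihoods separate the points of $\Phi$. They therefore generate
its Borel $\sigma$-algebra. The functional monotone class theorem now gives
$vf\in\mathcal U$ for all bounded Borel $v$. Taking $f=1$ yields the reduced-form
prior. \hfill$\blacksquare$

\medskip
\emph{Justification of Remark~\ref{rem:random}.} The randomization device was
used only to obtain \eqref{eq:left}. In the setting of the remark, we may take
the atomless dominating measure $\nu$ to be finite. Identify a set
$A\subseteq Y$, up to null sets, with an interval carrying Lebesgue measure.
Increasingly fine periodic partitions of this interval into $n$ sets have
indicators that converge to $\1_A/n$ in the weak$^*$ topology of $L^\infty(\nu)$.
Their likelihoods converge pointwise to $w/n$, so \eqref{eq:left} follows by
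averaging and passing to the limit with \eqref{eq:lip}. The proof of
$2\Rightarrow1$ below uses only subsets of $Y$ as events.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

$(1\Rightarrow2)$ Suppose $\phi\ne\phi'$ are comparable with constant $\kappa>1$.
Let $\rho_0$ be uniform on these two points, and use the power budget with
$(\phi_1,\phi_2)=(\phi,\phi')$. Every $w_A$ lies in its cone $\C$. By
Lemmas~\ref{lem:budget} and~\ref{lem:two}, $\Pi^N$ is plausibly updatable and
$D(\Pi^N)\ge1-2^{-1/\kappa}>0$. Hence it is not partially identified.

\medskip
$(2\Rightarrow1)$ Let $\Pi_0$ be plausibly updatable. The second condition
implies that $\ell$ identifies $\phi$, so $\Pi_0$ has a reduced-form prior
$\rho_0$ by Proposition~\ref{prop:unique}. With $f$ ranging over bounded Borel
functions, define
\begin{align*}
 \G&=\{B\subseteq\Phi\text{ Borel}:h(f)=h(\1_Bf)+h(\1_{B^c}f)\text{ for all }f\},\\
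 \W&=\{v:\Phi\to[0,1]\text{ Borel}:f\mapsto h(f)-h(vf)\text{ is convex}\}.
\end{align*}
It suffices to show that $\G$ contains all Borel sets, since then $D(\Pi_0)=0$.

\begin{lemma}\label{lem:closure}
The following hold:
\begin{enumerate}
\item $\G$ is a $\sigma$-algebra, and $\W$ is closed under $\rho_0$-almost sure
limits.
\item If $\1_B\in\W$, then $B\in\G$.
\item If $A$ is an event and $t:\Phi\to[0,\infty)$ is $\G$-measurable, then
$e^{-tw_A}\in\W$.
\end{enumerate}
\end{lemma}
\begin{proof}
The class $\G$ contains $\Phi$ and is closed under complements. For $B,C\in\G$,
subadditivity gives
\[
 h(f)=h(\1_{B\cap C}f)+h(\1_{B\setminus C}f)+h(\1_{B^c}f)
 \ge h(\1_{B\cap C}f)+h(\1_{(B\cap C)^c}f)\ge h(f),
\]
so $B\cap C\in\G$. Closure of $\G$ under monotone limits, and of $\W$ under
almost sure limits, follows from \eqref{eq:lip}.

If $\1_B\in\W$, then $H(f)=h(f)-h(\1_Bf)$ is sublinear. It vanishes at both
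$\1_Bf$ and $-\1_Bf$. Subadditivity in both directions gives
$H(f)=H(\1_{B^c}f)=h(\1_{B^c}f)$, so $B\in\G$.

For constant $t$, the third claim follows from \eqref{eq:flow}. If $t$ equals
$t_j$ on the cells $B_j\in\G$ of a finite partition, then
\[
 h(f)-h(e^{-tw_A}f)=\sum_j\big[h(\1_{B_j}f)-h(e^{-t_jw_A}\1_{B_j}f)\big],
\]
which is convex in $f$. A general $t$ is a pointwise limit of such functions.
\end{proof}

\emph{Countable $\Phi$.} Fix $\phi\ne\phi'$. After interchanging them if
necessary, there are $A_j\subseteq Y$ with $w_{A_j}(\phi')>0$ and
$w_{A_j}(\phi)/w_{A_j}(\phi')\to0$. By a diagonal argument, we may assume that
$w_{A_j}/w_{A_j}(\phi')$ converges pointwise to some $R:\Phi\to[0,\infty]$.
Lemma~\ref{lem:closure} gives $e^{-tR}\in\W$ for each constant $t>0$. Letting
$t\to\infty$, we obtain $\{R=0\}\in\G$. This set contains $\phi$ but not $\phi'$.
A $\sigma$-algebra that separates the points of a countable set contains all of
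its subsets.

\emph{Exponential families.} Replacing $\nu$ by a member of the family, and
shifting $b$ and $\psi$, we may assume that $\nu$ is a probability measure. Let
$\mathcal T\subseteq\R^n$ be the support of the law of $T$ under $\nu$. For
$\tau\in\mathcal T$, the events $A_\delta=\{\|T-\tau\|_2<\delta\}$ satisfy
$w_{A_\delta}/\nu(A_\delta)\to e^{b\cdot\tau-\psi}$ pointwise as
$\delta\downarrow0$. By Lemma~\ref{lem:closure},
\begin{equation}\label{eq:expfam}
 \exp\{-t\,e^{b\cdot\tau-\psi}\}\in\W
 \qquad\text{for all }\tau\in\mathcal T\text{ and all $\G$-measurable }
 t:\Phi\to[0,\infty).
\end{equation}
Let $V$ be the linear subspace of vectors $u\in\R^n$ for which $b\cdot u$ is
$\G$-measurable. Let $P$ be the orthogonal projection onto $V^\perp$.

We claim that $P\mathcal T$ is bounded. Otherwise, choose $\tau_j\in\mathcal T$
such that $r_j=\|P\tau_j\|_2\to\infty$ and $u_j=P\tau_j/r_j$ converges to a unit
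vector $u\in V^\perp$. For $c\in\R$, the function
$t_j=\exp\{-b\cdot(\tau_j-P\tau_j)-cr_j\}$ is $\G$-measurable, because
$\tau_j-P\tau_j\in V$. Hence \eqref{eq:expfam} gives
\[
 \exp\big\{-e^{\,r_j(b\cdot u_j-c)-\psi}\big\}\in\W.
\]
These functions converge to $\1_{\{b\cdot u<c\}}$ outside $\{b\cdot u=c\}$. The
latter set is $\rho_0$-null for all but countably many $c$. Thus
$\{b\cdot u<c\}\in\G$ for a dense set of $c$, which means that $u\in V$. This
contradiction proves the claim.

Now suppose $(I-P)b(\phi)=(I-P)b(\phi')$. Then
$(b(\phi)-b(\phi'))\cdot T=(b(\phi)-b(\phi'))\cdot PT$ is bounded $\nu$-almost
surely. So $\phi$ and $\phi'$ are comparable, and hence equal. The Borel map
$(I-P)b$ is therefore injective and generates the Borel $\sigma$-algebra. It is
$\G$-measurable by the definition of $V$, so $\G$ contains all Borel sets.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:budget}}\label{pf:budget}

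Let $\theta_1(\phi)$ be the lexicographically largest point of $IS(\phi)$. The
correspondence $IS$ is compact-valued and upper hemicontinuous, so $\theta_0$,
$\theta_1$, and $a_f$ are Borel. Monotonicity and subadditivity give
$|N(a)-N(a')|\le\rho_0(|a-a'|)$.

The map $f\mapsto a_f(\phi)$ is sublinear for each $\phi$. Hence
$H(f)=\rho_0(f\circ\theta_0)+N(a_f)$ is sublinear on $C(\Theta)$, and
$H(f)\le\int\max_{IS(\phi)}f\,\rho_0(d\phi)$. A linear functional dominated by
$H$ is therefore positive and agrees with $\rho_0$ on $C(\Phi)$. By the Riesz
theorem, it is a probability measure with marginal $\rho_0$. By the Hahn--Banach
theorem, $\Pi^N$ is a prior set whose support function $h$ equals $H$ on
$C(\Theta)$.

For continuous $f$ and $w\in\Bp$, we have
\begin{equation}\label{eq:weighted}
 h(wf)=\rho_0\big(w\,(f\circ\theta_0)\big)+N(wa_f).
\end{equation}
For continuous $w$, this holds because $a_{wf}=wa_f$. It extends to $\Bp$ because
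both sides are continuous in $w$ for the $L^1(\rho_0)$ norm. The same
approximation shows that $\pi\mapsto\pi(wf)$ is a uniform limit of continuous
functions on $\Pi^N$. Hence $w\Pi^N$ is weakly compact and convex.

For $w\in\C$, let $H_w(f)=\rho_0(w\,(f\circ\theta_0))+N_w(a_f)$. This functional
is sublinear, and $H_w(f)\le h(wf)$ by \eqref{eq:weighted}. It is therefore the
support function of a nonempty compact convex set $K_w\subseteq w\Pi^N$. Define
$\Pi_A=K_{w_A}/\mu(A)$ when $\mu(A)>0$, and note that $K_{w_A}=\{0\}$ otherwise.
For any finite partition, the compact convex set $\sum_jK_{w_{A_j}}$ has support
function $H_1=H$. It therefore equals $\Pi^N$, and the rule is plausible.

Finally, $\theta_0(\phi)\ne\theta_1(\phi)$ for all $\phi$, so the laws of
$\theta_0$ and $\theta_1$ under $\rho_0$ are mutually singular. Inner regularity
and Urysohn's lemma give continuous $f_n:\Theta\to[0,1]$ with
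$\rho_0(f_n\circ\theta_1-f_n\circ\theta_0)\to1$. Then $a_{f_n}\to1$ in
$L^1(\rho_0)$, and \eqref{eq:weighted} yields
$\sum_jh(\1_{B_j}f_n)-h(f_n)\to\sum_jN(\1_{B_j})-N(1)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:two}}\label{pf:two}

\emph{Power budget.} The function $N$ is a budget because
$\|x\|_r\le\|x\|_1$. For $w,x\in\R^m_+$ with $\max_iw_i\le\kappa\min_iw_i$, let
\[
 g_w(x)=\frac{\sum_iw_ix_i^r}{\|x\|_r^{r-1}},\qquad g_w(0)=0.
\]
This function is additive in $w$, and it is continuous and positively homogeneous
in $x$. We have $g_1(x)=\|x\|_r$, and H\"older's inequality gives
$g_w(x)\le\|(w_ix_i)_i\|_r$. We show that $g_w$ is monotone and convex. By
continuity, it suffices to do so on the open orthant.

Let $\lambda_i=x_i^r/\|x\|_r^r$ and $c_i=rw_i-(r-1)\sum_j\lambda_jw_j$. Since
$r=(r-1)\kappa$, each $c_i$ is nonnegative. Monotonicity follows from
$\partial_ig_w(x)=c_i(x_i/\|x\|_r)^{r-1}$. By homogeneity, $x$ lies in the kernel
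of the Hessian at $x$. We thus need only check directions $(x_iz_i)_i$ with
$\sum_i\lambda_iz_i=0$. For these,
\[
 \frac{d^2}{dt^2}\bigg|_{t=0}
 \frac{\|x\|_r\sum_i\lambda_iw_i(1+tz_i)^r}
      {\big(\sum_i\lambda_i(1+tz_i)^r\big)^{(r-1)/r}}
 =(r-1)\|x\|_r\sum_i\lambda_ic_iz_i^2\ge0.
\]
Now define $N_w(a)$ to be $1/m$ times the expectation of $g$, with weights
$(w(\phi_i))_i$ and argument $(a(\phi_i))_i$. It has all the required properties.

\medskip
\emph{Poisson budget.} The random function $M$ is monotone and sublinear. The
supremum defining $M(a)$ is at most the corresponding sum, whose expectation is
$\gamma\rho_0(a)$. So $N$ is a budget. For $x>0$, the number of points with
$s\,a(\phi)>x$ is Poisson with mean $\gamma\rho_0(\log^+(a/x))$. Therefore
\begin{equation}\label{eq:poisson}
 N(a)=\frac1\gamma\int_0^\infty
 \Big(1-\exp\big\{-\gamma\rho_0\big(\log^+(a/x)\big)\big\}\Big)\,dx.
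\end{equation}
At $a=\1_B$, this equals
$\gamma^{-1}\int_0^1(1-x^{\gamma\rho_0(B)})\,dx=\rho_0(B)/(1+\gamma\rho_0(B))$.

Let $N_w(a)$ be the right derivative of $t\mapsto N(a+twa)$ at zero. Sublinearity
gives $N_1=N$ and $N_w(a)\le N(wa)$. For $t\le1$, the difference quotients of the
integrand in \eqref{eq:poisson} are bounded by $\gamma\|w\|_\infty$ and vanish
outside a fixed bounded interval. Dominated convergence and Fubini's theorem give
\begin{align*}
 N_w(a)&=\int_0^\infty\Pr(M(a)\le x)\,\rho_0\big(w\1_{\{a\ge x\}}\big)\,dx\\
 &=\int_\Phi w(\phi)\,\E\big[(a(\phi)-M(a))^+\big]\,\rho_0(d\phi).
\end{align*}
In particular, $N_w$ is additive in $w$. For $w\in\C$, put $v=w-\eta\rho_0(w)$.
Then $v\ge0$ almost surely and $w=v+\gamma\rho_0(v)$. Since
$\gamma N_1(a)=\E[M(a)]$,
\begin{align*}
 N_w(a)&=\int_\Phi v(\phi)\,\E\big[(a(\phi)-M(a))^+\big]\,\rho_0(d\phi)
          +\rho_0(v)\,\E[M(a)]\\
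 &=\int_\Phi v(\phi)\,\E\big[\max\{a(\phi),M(a)\}\big]\,\rho_0(d\phi).
\end{align*}
The last expression is monotone and sublinear in $a$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Both upper bounds use the following consequence of
Proposition~\ref{prop:unique}. If $w_A$ equals a constant $c$ on
$B\subseteq\Phi$, then $h(e^{tw_A}\1_Bf)=e^{tc}h(\1_Bf)$, and so
\begin{equation}\label{eq:constant}
 \Lambda_A(\1_Bf)=c\,h(\1_Bf).
\end{equation}
Throughout, $f:\Theta\to[0,1]$ is continuous. The lower bounds all come from
Lemmas~\ref{lem:budget} and~\ref{lem:two}.

\emph{Part 1, upper bound.} Let $Z=\kappa(k-1)+1$. Consider the experiment with
$Y=\Phi$ in which $\ell(\{y\}\mid\phi)$ equals $1/Z$ if $y=\phi$ and $\kappa/Z$
otherwise. It belongs to $\mathcal L_\kappa$. Let $S\subseteq\Phi$ have $m\ge2$
elements. On $S$, the likelihood of the event $\{y\in S\}$ is
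$(\kappa(m-1)+1)/Z$. By \eqref{eq:constant}, additivity, and monotonicity,
\[
 \frac{\kappa(m-1)+1}{Z}\,h(\1_Sf)
 =\sum_{y\in S}\Lambda_{\{y\}}(\1_Sf)
 \ge\sum_{y\in S}\Lambda_{\{y\}}(\1_{S\setminus\{y\}}f)
 =\frac\kappa Z\sum_{y\in S}h(\1_{S\setminus\{y\}}f).
\]
Let $v_m$ be the average of $h(\1_Sf)/m$ over sets $S$ of size $m$. Averaging the
inequality gives
\[
 v_m\ge\frac{\kappa(m-1)}{\kappa(m-1)+1}\,v_{m-1}.
\]
Hence $h(f)\ge Q\sum_\phi h(\1_{\{\phi\}}f)$, where $Q$ is the product in the
statement. By subadditivity, the partition into points maximizes
$\sum_jh(\1_{B_j}f)$, and this sum is at most one. It follows that
$D(\Pi_0)\le1-Q$.

Let $\beta=1/\kappa$, and let $\Gamma$ denote Euler's gamma function.
Log-convexity gives $\Gamma(k+\beta)\le k^\beta\Gamma(k)$, and $\Gamma>0.88$ on
$[1,2]$. Therefore
\[
 Q=\frac{\Gamma(k)\Gamma(1+\beta)}{\Gamma(k+\beta)}\ge0.88\,k^{-\beta}.
\]

\emph{Part 1, lower bound.} Use the power budget with $\phi_1,\dots,\phi_k$
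listing $\Phi$. Then $N(\1_{\{\phi\}})=1/k$ and $N(1)=k^{-1/\kappa}$, so the gap
is at least $1-k^{-1/\kappa}$.

For $k=2$, use instead the Poisson budget with $\eta=2/(\kappa+1)$. Its cone $\C$
consists exactly of the $w\in\Bp$ with $\max w\le\kappa\min w$. Multiply $N$ and
every $N_w$ by $1+\gamma/2$. The rescaled function takes the value $1/2$ at the
indicator of each point, so it is still a budget by sublinearity. Its value at
$1$ is $(1+\gamma/2)/(1+\gamma)=1-\eta/2$. The gap is thus at least
$1/(\kappa+1)$, which matches the upper bound.

\emph{Part 2.} Use the power budget with $\phi_1,\dots,\phi_m$ drawn
independently from $\rho_0$, so that $N(1)=m^{-1/\kappa}$. Partition $\Phi$ into
$J$ sets of equal probability. Then $\sum_jN(\1_{B_j})$ is at least the
probability that the $\phi_i$ fall in distinct cells, which tends to one as
$J\to\infty$. Hence $D(\Pi^N)\ge1-m^{-1/\kappa}$, and $m$ is arbitrary.

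\emph{Part 3.} Given a finite Borel partition $\{B_j\}$, consider the experiment
\[
 \ell(\{j\}\mid\phi)=(1-\eta)\1_{B_j}(\phi)+\eta\rho_0(B_j).
\]
The predictive probability of $j$ is $\rho_0(B_j)$, so $\ell\in\mathcal F_\eta$.
By monotonicity and \eqref{eq:constant},
\[
 h(f)=\sum_j\Lambda_{\{j\}}(f)\ge\sum_j\Lambda_{\{j\}}(\1_{B_j}f)
 \ge(1-\eta)\sum_jh(\1_{B_j}f).
\]
Thus $D(\Pi_0)\le\eta$. Conversely, the likelihoods of every experiment in
$\mathcal F_\eta$ lie in the cone of the Poisson budget. A partition into $J$
sets of equal probability gives
\[
 D(\Pi^N)\ge\frac1{1+\gamma/J}-\frac1{1+\gamma},
\]
which tends to $\gamma/(1+\gamma)=\eta$ as $J\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:moment}}\label{pf:moment}

In both cases, $\Pi_0$ has a reduced-form prior by Proposition~\ref{prop:unique}.

\emph{Part 1.} Let $\pi,\pi'\in\Pi_0$, and let $B\subseteq\Phi$ be Borel. The
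measure $\1_B\pi+\1_{B^c}\pi'$ belongs to $\Pi$. The third part of
Proposition~\ref{prop:unique} gives $\pi(\1_Bg_i)=\pi'(\1_Bg_i)$, so this measure
also satisfies every moment equality. Lemma~\ref{lem:glue} applies.

\emph{Part 2.} Let $[\pi,\pi']$ be an edge of the polytope $\Pi_0$, and let
$\sigma=\pi'-\pi$. Choose a bounded Borel $f$ whose least favorable priors form
exactly this edge. If $g$ is bounded and Borel with $\sigma(g)=0$, then both
endpoints remain least favorable for $f+\delta g$ when $\delta$ is small. The
second part of Proposition~\ref{prop:unique}, applied to $f$ and to
$f+\delta g$, gives $\sigma(w_Ag)=0$. The signed measure $w_A\sigma$ thus
vanishes on the kernel of $\sigma$, so it is a multiple of $\sigma$. That is,
$w_A$ is constant $|\sigma|$-almost everywhere. Countably many likelihoods
separate the points of $\Phi$, so $\sigma$ is concentrated on a single identified
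set.

Now fix any bounded Borel $f$ and a vertex $\pi$ that is least favorable for it.
For every edge direction $\sigma$ leaving $\pi$ and every Borel $B\subseteq\Phi$,
the number $\sigma(\1_Bf)$ equals either $0$ or $\sigma(f)\le0$. A vertex that
cannot be improved along any edge is a maximizer, so $\pi$ is least favorable for
$\1_Bf$. Hence $\sum_jh(\1_{B_j}f)=\pi(f)=h(f)$ for every partition, and
$D(\Pi_0)=0$. \hfill$\blacksquare$

\end{document}
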